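# A STRONGLY POLYNOMIAL NEAR-LINEAR APPROXIMATION SCHEME FOR THE RESTRICTED SHORTEST PATH PROBLEM

Claude

*Autonomous unpublished manuscript*

We give a deterministic approximation scheme for the restricted shortest path problem in a directed graph with $m$ edges and arbitrary nonnegative real lengths and transition times. It meets the time bound exactly, exceeds the optimal length by a factor of at most $1+\epsilon$, and uses $O(m\epsilon^{-4}\log^{13}(m/\epsilon))$ arithmetic operations and comparisons, whatever the size of the data. Earlier schemes that meet the bound exactly need order $mn$ operations on $n$ vertices. A single-source version is also obtained.

*Key words.* Strongly polynomial approximation scheme, restricted shortest path.

## 1. Introduction.

Consider a directed graph with vertices $1,\ldots,n$ and $m$ edges, in which every vertex can be reached from vertex 1. Cycles are allowed. Edge $e$ has a real *length* $c_e\ge0$ and a real *transition time* $t_e\ge 0$, and $c(P)$, $t(P)$ denote their sums along a path $P$. We call $P$ a *$T$-path* if $t(P)\le T$. The restricted shortest path problem asks for a $1$–$n$ $T$-path of least length, $OPT$. The problem is NP-hard. A fully polynomial approximation scheme (FPAS) must return a $T$-path of length at most $(1+\epsilon)OPT$.

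Warburton (1987) found the first FPAS. Hassin (1992) showed that the number of operations can be made independent of the data, and obtained the bound $O(mn^2\epsilon^{-1}\log(n/\epsilon))$. Lorenz and Raz (2001) reduced this to $O(mn(\log\log n+1/\epsilon))$, and Xue et al. (2008) to $O(mn(\log\log\log n+1/\epsilon))$. The bound $O(mn/\epsilon)$ is known for acyclic graphs (Ergun, Sinha and Zhang 2002) and for some other classes (Holzmüller 2017). The factor $n$ is common to all of these, since they round once per edge and a path may have $n-1$ edges. It also appears in the scheme of Goel et al. (2001), which is exact in length and approximate in time.

Faster algorithms are known when *both* criteria may be exceeded by a factor $1+\epsilon$. Bernstein (2012) obtained almost linear time for undirected graphs, and Ashvinkumar, Bernstein and Karczmarz (2025) went below $mn$ for directed graphs. The closest work to ours is that of Ashvinkumar (2026), who obtained near-linear time for directed graphs, with an $\epsilon^{-9}$ dependence on the accuracy. The paths returned by these algorithms may be infeasible. Their single-source versions also depend on the ratio of the largest to the smallest length, and Ashvinkumar leaves open whether this can be avoided in $o(mn)$ time.

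We show that exact feasibility, independence of the data, and near-linear time can be had together. We count additions, subtractions, multiplications, divisions and comparisons, and take $0<\epsilon\le1$.

**Theorem 1.** *Given $C>0$, one can compute deterministically, in $O(m\epsilon^{-4}\log^{12}(m/\epsilon))$ operations, a list of $1$–$v$ walks for every vertex $v$, stored by predecessor pointers, with the following property. For every $1$–$v$ path $P$ with $c(P)\le C$, the list of $v$ contains a walk of transition time at most $t(P)$ and length at most $c(P)+\epsilon C$.*

**Theorem 2.** *The restricted shortest path problem has a deterministic FPAS that uses $O(m\epsilon^{-4}\log^{13}(m/\epsilon))$ operations.*

Exchanging the two criteria in Theorem 1 answers Ashvinkumar's question, with no error in length (§8).

The difficulty is that the times cannot be rounded. The differences that decide feasibility may arise by cancellation, on many widely separated scales that are not known in advance. We therefore measure the error in time against the algorithm's own success. If it finds a walk that reaches some vertex of $P$ earlier than $P$ does, at little extra length, we speak of a *gain*. We arrange that the algorithm is never late on $P$ by more than a small fraction of its largest gain, and then use that gain to pay for the lateness.

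After fixing notation in §2, we treat a single time scale in §3. In §4 and §5 we treat all scales at once, assuming rough estimates of the arrival times. These estimates are produced in §6, and the theorems are proved in §7.

## 2. Labels.

Divide the lengths by $C$, so that $C=1$, and delete edges longer than 1. Replace each vertex by a chain of edges of zero length and time, so that all in-degrees and out-degrees are at most 2. Until the proof of Theorem 2, $n=O(m)$ is the new number of vertices.

Let $L\ge4$ be the least integer with $2^L\ge 3n(K+2)$, where $K=\lceil45L^2/\epsilon\rceil$. Put
$$M=2^L,\qquad N=M^5,\qquad \delta=3/K,\qquad \zeta=(2L+5)\delta,\qquad Z=(L+1)\zeta .$$
Then $L=O(\log(m/\epsilon))$, $M=O(nK)$ and $Z\le5L^2\delta\le\epsilon/3$. We take integer parts only of numbers bounded by a power of $M$. Each costs $O(L)$ operations by binary search.

A *label* $B$ at $v$ is a $1$–$v$ walk, together with its length $c(B)$ and an upper bound $t(B)$ on its transition time. *Extending* $B$ by an edge $e$ adds $c_e$ and $t_e$ to these numbers. The procedures below *record* labels, and a recorded label is never forgotten. A triple $(v,c,t)$ is *attained* if some recorded label at $v$ has length at most $c$ and time at most $t$.

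For $y=0,\ldots,K$, let $\theta(v,y)$ be the least time of a recorded label at $v$ of length at most $y\delta$, or $\infty$ if there is none. One label achieving each finite value is a *table label*. Recording takes $O(L)$ operations, and the table labels of a vertex are read in $O(K)$. We use the following observation throughout.

(1) *If $(v,c,t)$ is attained and $c\le3$, some table label at $v$ has length at most $c+\delta$ and time at most $t$.*

A *trip* is a simple path $v_0,\ldots,v_k$ with numbers $C_i,T_i$ such that $(v_0,C_0,T_0)$ is attained, and $C_i-C_{i-1}$ and $T_i-T_{i-1}$ are the length and time of the $i$th edge. Trips occur only in the analysis.

## 3. A penalty procedure.

Our first procedure follows a trip with a time error of order $\alpha$, provided that no gain exceeds $\alpha$ by more than a polynomial factor. It runs Dijkstra's algorithm in stages, charging an exponential penalty for length in excess of a moving allowance. Ashvinkumar (2026) also uses stages and exponential weights, in a different way. The moving threshold in our proof is like the reservation prices of one-way trading (El-Yaniv et al. 2001).

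Put $\rho=N^5$, $\eta=\delta/20$, $\beta=\delta/(150L)$ and $h=\beta\eta$, and note that $\ln\rho\le25L$. The input consists of a number $\alpha>0$, a set of *source* labels, and a *filter* that may reject labels. An *offer* is a label $B$ with a penalty $p$, and its *key* is $t(B)+p$. An offer is discarded if $p>\rho\alpha$ or if the filter rejects $B$.

**Procedure PENALTY.**

1. Offer each source $B$ in stage $\lceil c(B)/h\rceil$, with penalty $\alpha$.
2. For $j=0,1,\ldots,\lfloor3/h\rfloor$, repeat the following while possible. Among the offers of stage $j$ at vertices with no choice yet in this stage, *choose* one of least key, $(B,p)$. Record $B$ and make these offers:
   - (Carry.) Offer $B$ in stage $j+1$, with penalty $p/(1+\eta)$.
   - (Move.) For each edge $e$ leaving the vertex, write $c_e=wh+\beta r$ with $w$ an integer and $0\le r<\eta$. Offer the extension of $B$ by $e$ in stage $j+w$, with penalty $p(1+r)$.

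A move does not decrease the key. Hence the choice at a vertex in a given stage has the least key among all undiscarded offers to that vertex and stage. There are $O(K^2L)$ stages. The work is $O(L)$ per source and $O(K^2L^2)$ per vertex at which a choice is made.

**Lemma 1.** *Consider a trip with $C_k\le2$ such that some source at $v_0$ has length at most $C_0$ and time at most $T_0$. Suppose that for every $i$:*

*(a) the filter accepts all labels at $v_i$ of length at most $C_i+\delta$ and time at most $T_i+2\alpha$;*

*(b) no source or chosen label at $v_i$ has length at most $C_i+\delta$ and time less than $T_i-(\rho-2)\alpha$.*

*Then a label of length at most $C_k+\delta$ and time at most $T_k+2\alpha$ is chosen at $v_k$.*

PROOF. Take any offer $(B,p)$ of stage $j$ with $p\le\rho\alpha$. Suppose it arose from a source by $\sigma$ carries and by moves whose values of $r$ sum to $D$. Then $c(B)\le jh+\beta(D-\sigma\eta)$. By concavity $\ln(1+r)\ge r\ln(1+\eta)/\eta$, so $\ln(p/\alpha)\ge(D-\sigma\eta)\ln(1+\eta)/\eta$. It follows that
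$$c(B)\le jh+2\beta\ln\rho. \tag{2}$$

We now follow the trip through the stages, keeping a threshold $q$, initially $\alpha$. Begin with the offer of the given source. Whenever we hold an offer at $v_i$ in stage $j$, we pass to the choice $(B,p)$ made at $v_i$ in stage $j$. If $i=k$ we stop. Otherwise:

- if $p\le q$, we take its move to $v_{i+1}$ and multiply $q$ by $1-r$;
- if $p>q$, we take its carry and multiply $q$ by $1+\eta/(1+\eta)$.

We show by induction that these choices exist, and that every offer and choice we hold satisfies
$$t(B)+p+q\le T_i+2\alpha,\qquad t(B)\ge T_i-(\rho-2)\alpha,\qquad \max\{jh,\,c(B)\}\le C_i+\delta. \tag{3}$$

The first two inequalities hold for the initial offer, by (b). They also pass from a choice to the next offer. Indeed $t(B)-T_i$ does not change. A move raises $p$ by $pr\le qr$ and lowers $q$ by $qr$. A carry lowers $p$ by $p\eta/(1+\eta)$ and raises $q$ by less. Together the two inequalities give $p\le\rho\alpha$ and $q\le\rho\alpha$.

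Now let $\sigma$ count the carries that we have taken, and let $D$ be the sum of $r$ over our moves. Then
$$jh\le C_i+h+\beta(\sigma\eta-D),\qquad \ln\rho\ge\ln(q/\alpha)\ge\sigma(\eta-2\eta^2)-(1+\eta)D .$$
We have $\beta D\le2$, and $\sigma h\le3$ by the bound on the preceding stage. Hence $\beta(\sigma\eta-D)\le\beta\ln\rho+8\eta$, and
$$jh+2\beta\ln\rho\le C_i+3\beta\ln\rho+9\eta\le C_i+\delta .$$
By (2), the third inequality of (3) holds for every offer of stage $j$ with penalty at most $\rho\alpha$. In particular our offer passes the filter, by (a), and a choice is made at $v_i$ in stage $j$. This choice has no larger key, so it satisfies the first inequality. It satisfies the second by (b).

Each step increases $i$ or $j$, so we reach $v_k$, where (3) gives the result. ∎

## 4. Threshold procedures.

Let $W$ be a set of vertices, and let each $v\in W$ have a set $\Pi(v)$ of at most $K+2$ real *reference times*. We define a network $H(W,\Pi)$ whose nodes are the pairs $(v,\pi)$ with $\pi\in\Pi(v)$.

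- An edge $e$ from $u$ to $v$ within $W$ gives an *arc* from each $(u,\pi)$ to each $(v,\pi')$. Its length is $c_e$ and its *threshold* is $\pi+t_e-\pi'$.
- A table label $B$ at $v$ gives a *start* at each $(v,\pi)$. Its length is $c(B)$ and its threshold is $t(B)-\pi$.

A *route* is a start followed by a sequence of arcs. A route ending at $(v,\pi)$ defines a label at $v$ of the same length, whose time is $\pi$ plus the sum of the thresholds on the route. There are fewer than $M$ nodes, and fewer than $M^2/2$ arcs and starts. Each node meets $O(K)$ arcs and starts.

The next two procedures adapt known methods for dynamic shortest paths. RISE is the offline algorithm of Górkiewicz and Karczmarz (2025) and of McCauley et al. (2025). FALL is the batched propagation of Chechik and Zhang (2021), Kyng, Meierhans and Probst Gutenberg (2022), and Górkiewicz and Karczmarz (2025), here applied to arcs that expire. We prove the versions we need.

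**Lemma 2.** *A procedure RISE, using $O(|W|K^3L^2)$ operations, ensures the following. If a route to $(v,\pi)$ has length $c\le2$ and all its thresholds are at most $\lambda$, where $\lambda\ge0$, then $(v,c+2L\delta,\pi+N\lambda)$ is attained.*

PROOF. Let $g_1<\cdots<g_{R-1}$ be the distinct thresholds. An *$i$-route* is one with all thresholds at most $g_i$. Let $\psi_x(i)$ be the least length of an $i$-route to node $x$; it is nonincreasing in $i$. We compute nonincreasing values $f_x(i)$, beginning with $f_x(0)=3$ and $f_x(R)=0$. For $0<i<R$, a value below 3 is accompanied by a recorded $i$-route of at most that length.

We bisect the interval $(0,R)$ recursively, giving it depth 1. Node $x$ is *active* in $(l,r)$ if it is active in all enclosing intervals and $f_x(l)>f_x(r)+\delta$. When $x$ first becomes inactive, in $(l,r)$, the value and route of index $l$ serve for all indices strictly inside. The recursion stops when no node is active or no index is left.

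At the midpoint $i$ of $(l,r)$ we run Dijkstra's algorithm on the active nodes. It uses the starts and arcs of threshold at most $g_i$, and may enter from an inactive node $x'$ with the value $f_{x'}(i)$, if this is below 3. We let $f_x(i)$ be the median of the result, $f_x(l)$ and $f_x(r)$. The accompanying route is the new one if the result is below $f_x(l)$, and that of index $l$ otherwise.

We claim that $f_x(i)\le\psi_x(i)+d\delta$ at the midpoint of an interval of depth $d$. If $x$ became inactive in $(l',r')$, then by induction
$$f_x(i)=f_x(l')\le f_x(r')+\delta\le\psi_x(i)+d\delta .$$
If $x$ is active, apply this bound to the last inactive node, if any, on a shortest $i$-route to $x$. Dijkstra's algorithm covers the rest of the route without loss. (If that node has value 3, the claim is trivial.) Raising the result to $f_x(r)$ preserves the bound, again by induction.

The depth is at most $2L$, and each level adds fewer than $M$ arcs to a route. So the computed routes have at most $N$ thresholds, and the assertion follows by taking the largest $g_i\le\lambda$. A node is active in at most $K$ intervals of each depth, and costs $O(KL)$ in each. ∎

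Define the *level* of a start $B$ at $(v,\pi)$ as $(\pi-t(B))/M^3$.

**Lemma 3.** *A procedure FALL, using $O(|W|K^3L^2)$ operations, ensures the following. If a route to $(v,\pi)$ has length $c\le2$, its start has level $g\ge0$, and its arcs have thresholds at most $g$, then $(v,c+2L\delta,\pi-g)$ is attained.*

PROOF. Number the starts so that their levels satisfy $g_1\ge g_2\ge\cdots$. Each node $x$ has a value $f_x$, initially 3. For $r\ge1$, let $r^-$ be $r$ with its lowest binary one removed. Let $X_r$ be the set of nodes *marked* in rounds $r^-+1,\ldots,r$; it grows during round $r$.

In round $r$, propose the $r$th start to its node. Then scan the nodes of $X_r$ in Dijkstra's order, proposing extensions along the arcs of threshold at most $g_r$. A node in $X_r$ accepts any improvement of its value. Any other node accepts only an improvement of at least $\delta$, and is then marked and joins $X_r$. Accepted routes are recorded.

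A node is marked at most $K$ times, and each mark puts it in at most $2L$ sets $X_r$. This gives the time bound.

Consider a proposal of length $c'$ to $x$ in round $r$. At the end of the round, $f_x\le c'$ if $x\in X_r$. This holds even if the proposal was refused before $x$ joined, since $f_x$ later dropped by at least $\delta$. If $x\notin X_r$, then $f_x\le c'+\delta$, and $f_x$ has not changed since round $r^-$, because $X_{r'}\subseteq X_r$ for $r^-<r'\le r$. In this case, if $c'+\delta<3$, we can replace $r$ by $r^-$ repeatedly until $x\in X_r$.

Follow the given route in this way, beginning with the round of its start. The round number never increases, so the arcs of the route are always usable. Each loss of $\delta$ removes a binary one from the round number, so the total loss is at most $2L\delta$.

We end with a recorded route to $(v,\pi)$ whose start has some level $g'\ge g$. Its arcs were added in or after the round of that start, so their thresholds are at most $g'$. It has fewer than $M^3$ arcs, since a round adds fewer than $M$. Its time is therefore at most $\pi-M^3g'+(M^3-1)g'\le\pi-g$. ∎

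## 5. Refining.

Suppose that the arrival times of a trip are known to within $\lambda$, where $\lambda$ itself is unknown. We cannot afford to run PENALTY on the whole graph at every scale. After RISE, however, a vertex needs attention at a scale only if two of its own times differ by roughly that amount.

**Procedure REFINE$(W,\Pi)$.**

1. Apply RISE to $H(W,\Pi)$.
2. For each $v\in W$, sort $\Pi(v)$ together with the finite values $\theta(v,y)$. Call the positive differences of consecutive terms the *gaps* of $v$. Scan all gaps in increasing order, and put a gap in $\Gamma$ if it is the first, or at least twice the last one put there.
3. For each $\gamma\in\Gamma$, let $W_\gamma$ consist of the vertices of $W$ with a gap in $[\gamma/N^3,\,2N^3\gamma]$, and their predecessors in $W$. Apply PENALTY with $\alpha=\gamma/(4N^2)$. The sources are the table labels of $W_\gamma$, and the filter accepts exactly the labels at vertices of $W_\gamma$.
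4. Record the extension of each table label of $W$ by each edge leaving its vertex.

A vertex has $O(K)$ gaps, and so lies in $O(KL)$ sets $W_\gamma$. Thus REFINE takes $O(|W|K^3L^3)$ operations.

**Lemma 4.** *Consider a trip in $W$ with $C_k+\zeta\le2$, and let $\lambda\ge0$. Suppose that for every $i$:*

*(a) $\Pi(v_i)$ contains a number $\pi_i\in[T_i-\lambda,\,T_i]$;*

*(b) no label recorded at $v_i$ by the end of the call has length at most $C_i+\zeta$ and time less than $T_i-\lambda$.*

*Then $(v_k,C_k+\zeta,T_k+\lambda/N)$ is attained. The same holds at $v_{k+1}$ if the trip is prolonged by one edge, even one leaving $W$.*

PROOF. Take the start at $(v_0,\pi_0)$ given by (1), followed by the arcs through the nodes $(v_i,\pi_i)$. By (a), all thresholds on this route are at most $\lambda$. Put $\zeta_1=(2L+2)\delta$. By Lemma 2 and (1), after Step 1 each $v_i$ has a table label $B_i$ with
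$$c(B_i)\le C_i+\zeta_1,\qquad t(B_i)\le\pi_i+N\lambda .$$

Call $i$ *late* if $t(B_i)>\pi_i+\lambda/(2N)$. In that case $\lambda>0$, and $t(B_i)-\pi_i$ is a sum of at most $2K+2$ gaps. Hence $v_i$ has a gap in $[\lambda/N^2,N\lambda]$.

Suppose that $k$ is late. Then some $\gamma\in\Gamma$ satisfies $\lambda/(2N^2)\le\gamma\le N\lambda$, and $W_\gamma$ contains $v_i$ for every late $i$. Let $i_0$ be the last index that is not late, or 0 if all are late. The vertices $v_{i_0},\ldots,v_k$ lie in $W_\gamma$, and $(v_{i_0},C_{i_0}+\zeta_1,T_{i_0}+\lambda/(2N))$ is attained.

Apply Lemma 1 to this part of the path, with the numbers $C_i+\zeta_1+\delta$ and $T_i+\lambda/(2N)$. Its second hypothesis follows from (b), because $(\rho-2)\alpha\ge2\lambda$. Since $2\alpha\le\lambda/(2N)$, the triple $(v_k,C_k+\zeta-\delta,T_k+\lambda/N)$ is attained after Step 3.

If $k$ is not late, $B_k$ already attains this triple. The last assertion follows from Step 4 and (1). ∎

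## 6. Sweeping.

We now produce the reference times by advancing a clock. Each vertex has a counter $\kappa(v)$, initially $K$. Its *priority* is $\theta(v,\kappa(v))$, or $\infty$ if $\kappa(v)=-1$. Priorities are kept in a balanced tree. Put $\tau_0=-\infty$.

*Tick* $s$ selects a vertex of least priority and sets $\tau_s$ to the maximum of this priority and $\tau_{s-1}$. If the priority is finite, it also decreases the counter of the vertex by one. We write $\kappa_s(v)$ for the counter after tick $s$. Since $M>n(K+1)$, we have $\tau_M=\infty$.

A priority can rise only when its vertex is selected. This gives:

(4) *If, between ticks $s$ and $s+1$, at least $b-s$ vertices have priority at most $x$, then $\tau_b\le\max\{\tau_s,x\}$.*

The procedure SWEEP initializes the counters and calls BLOCK$(0,M)$.

**Procedure BLOCK$(a,b)$.**

1. If $b=a+1$, perform tick $b$ and return.
2. Put $s=(a+b)/2$ and call BLOCK$(a,s)$. If $\tau_s=\infty$, go to Step 5.
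3. Let $S$ consist of the vertices selected in ticks $a+1,\ldots,s$ and the $b-s$ vertices of least priority (all vertices, if there are fewer). Let $W$ be the union of $S$ and the set returned by LOOK, described below.
4. Call REFINE$(W,\Pi)$, where $\Pi(v)$ consists of $\tau_s$ and the finite values $\theta(v,y)$.
5. Call BLOCK$(s,b)$.

The task of LOOK is to find the vertices that a trip can reach between the times $\tau_s$ and $\tau_b$, although $\tau_b$ is not yet known. Its sources are the table labels of $S$ at the beginning of the call, with all times below $\tau_s$ raised to $\tau_s$. Call a label at $v$ *fresh* if its length is at most $\kappa_a(v)\delta$.

For $g>0$, the test TRY$(g)$ runs PENALTY from these sources with $\alpha=g/(2N)$. Its filter accepts exactly the fresh labels of time at most $\tau_s+g$. The test stops and *fails* as soon as choices have been made at $b-a$ different vertices. Otherwise it *succeeds*. After a failure, at least $b-s$ of these vertices still have their counter $\kappa_a(v)$. So by (4),
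$$\text{if TRY}(g)\text{ fails, then }\tau_b\le\tau_s+g. \tag{5}$$

The *candidates* are the number 1, the positive edge times, and the positive values $t(B)-\tau_s$ of the sources. As in the PARTITION procedure of Hassin (1992), we locate an unknown value by a search over numbers derived from the data.

**Procedure LOOK.**

1. Let $\gamma_0$ be half the least candidate. If TRY$(\gamma_0)$ fails, return the empty set.
2. Search the ordered list consisting of $\gamma_0$, the candidates and $\infty$ for consecutive terms $\gamma<\gamma'$ such that TRY succeeds at $\gamma$ and fails at $\gamma'$. (By convention it fails at $\infty$.)
3. Search in the same way the list consisting of those numbers $\gamma z/N$, $z=N,\ldots,2nN$, that are below $\gamma'$, followed by $\gamma'$. Let $g<g'$ be the terms found. Return the vertices at which TRY$(g)$ made a choice.

Both searches are binary. They keep a success at the lower end and a failure at the upper end, so the test need not be monotone. The edge times are sorted once for the whole algorithm. In Step 2 we search them first, and then the other candidates inside the resulting interval. Thus LOOK makes $O(L)$ tests and takes $O((b-a)K^2L^3)$ operations.

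Since $|W|\le2(b-a)$, each of the $L$ levels of the recursion takes $O(MK^3L^3)$ operations. Altogether SWEEP takes $O(nK^4L^4)$.

**Lemma 5.** *Consider a trip with $C_k\le2$ whose numbers $C_0,T_0$ are the length and time of a source of LOOK at $v_0$. Suppose that $C_i+\delta\le\kappa_a(v_i)\delta$ for all $i$, and put $x=T_k-\tau_s$. If $\tau_s+(1+3/N)x<\tau_b$, then LOOK returns $v_k$.*

PROOF. The time of any label considered by TRY is $\tau_s$ plus a sum of candidates. If TRY$(\gamma_0)$ fails, all its choices therefore have time $\tau_s$. Then $\tau_b=\tau_s$ by (4), contrary to the hypothesis.

So Steps 2 and 3 are executed, and (5) gives $(1+3/N)x<g'\le\gamma'$. The number $x$ is a sum of at most $n$ candidates. Each is below $\gamma'$, and hence at most $\gamma$, so $x\le n\gamma$.

If $g=2n\gamma$, then $x\le g/2$. Otherwise $g'\le(1+1/N)g$. In both cases $x\le(1-1/N)g$, so hypothesis (a) of Lemma 1 holds for TRY$(g)$. Hypothesis (b) holds because no label has time below $\tau_s$, while $T_i\le\tau_s+g$ and $(\rho-2)\alpha\ge g$. The test succeeds, so it runs to completion and makes a choice at $v_k$. ∎

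Fix a trip whose first triple is attained before SWEEP is called. Its *gain* $\Delta$ is the maximum of $T_i-t(B)$ over all $i$ and all labels $B$ at $v_i$ with $c(B)\le C_i+Z$ that are recorded by the end of SWEEP. Considering $i=0$, we see that $\Delta\ge0$. The algorithm does not depend on the trip, so $\Delta$ is a fixed number in the following proof.

**Lemma 6.** *If $C_k+Z\le2$, then after SWEEP the triple $(v_j,\,C_j+L\zeta,\,T_j+6M\Delta/N)$ is attained for every $j$.*

PROOF. Put $\nu=6\Delta/N$, so that $M\nu\le\Delta$. First observe that
$$\text{if }T_j>\tau_a+\Delta,\text{ then }\kappa_a(v_j)\delta\ge C_j+L\zeta+2\delta. \tag{6}$$
This is clear if the counter is still $K$. Otherwise its last decrease was due to a label of length at most $(\kappa_a(v_j)+1)\delta$ and time at most $\tau_a$. By the definition of $\Delta$, that label is longer than $C_j+Z$, and (6) follows.

We prove the following by induction on $\ell$.

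*Claim. Let $b-a=2^\ell$. Suppose that when BLOCK$(a,b)$ is called, $T_i>\tau_a+\Delta$ and $(v_i,\,C_i+(L-\ell)\zeta,\,T_i+a\nu)$ is attained. Then, when it returns, $(v_j,\,C_j+L\zeta,\,T_j+(b-1)\nu)$ is attained for $j=i$ and for every $j>i$ with $T_{j-1}+(b-1)\nu<\tau_b$.*

The lemma is the case $a=i=0$, $b=M$. Note that (6) applies to every $j\ge i$.

If $\ell=0$, the priority of $v_i$ is at most $T_i+a\nu$, by (1) and (6). Hence $\tau_b\le T_i+a\nu$, and there is nothing to prove for $j>i$.

Let $\ell\ge1$ and put $\mu=(s-1)\nu$. Let $j_0$ be the first index from $i$ on with $T_{j_0}+\mu\ge\tau_s$. By induction, after Step 2,
$$(v_j,\,C_j+L\zeta,\,T_j+\mu)\ \text{ is attained for }i\le j\le j_0, \tag{7}$$
and for all $j\ge i$ if $j_0$ does not exist. The claim follows at once if $j_0$ does not exist or $T_{j_0}+\mu\ge\tau_b$. So assume that
$$\tau_s\le T_{j_0}+\mu<\tau_b .$$
Let $i'$ be the first index from $i$ on such that $T_{i'}>\tau_s+\Delta$ or $T_{i'}+s\nu\ge\tau_b$. Put $i'=k+1$ if there is none. We check that REFINE covers the indices $i\le j<i'$.

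*The vertices lie in $W$.* Let $i\le j\le j_0$, and suppose that $v_j\notin S$. Its counter is then still $\kappa_a(v_j)$. By (1), (6) and (7), its priority is at most $T_j+\mu$, and $b-s$ other vertices have no larger priority. Now (4) gives $\tau_b\le\max\{\tau_s,T_j+\mu\}<\tau_b$, a contradiction. Thus $v_j\in S$.

Next let $j_0<j<i'$. By (1) and (7), LOOK has a source at $v_{j_0}$ of length at most $C_{j_0}+L\zeta+\delta$ and time at most $T_{j_0}+\mu$. Continue from this source along the path to $v_j$. The length condition of Lemma 5 holds by (6). Also $x\le T_j+\mu-\tau_s\le2\Delta$, so
$$\tau_s+(1+3/N)x\le T_j+\mu+6\Delta/N=T_j+s\nu<\tau_b .$$
Hence LOOK returns $v_j$.

*Each vertex has a reference time in $[T_j-\Delta,\,T_j+\mu]$.* For $j\le j_0$, take the time of the table label given by (1) and (7). It is at least $T_j-\Delta$ by the definition of $\Delta$. For $j_0<j<i'$, take $\tau_s$.

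Now apply Lemma 4 with $\lambda=2\Delta$ to the trips that begin at $v_i$ and end before $v_{i'}$, with the numbers $C_j+(L-\ell)\zeta$ and $T_j+\mu$. Hypothesis (a) has just been checked, since $\mu\le\Delta$. Hypothesis (b) holds by the definition of $\Delta$. We conclude that after Step 4,
$$(v_j,\,C_j+(L-\ell+1)\zeta,\,T_j+s\nu)\ \text{ is attained for }i\le j\le\min\{i',k\}. \tag{8}$$
(For $j=i$ this holds by assumption.)

If $i'=k+1$ or $T_{i'}+s\nu\ge\tau_b$, then (8) covers all the indices in the claim. Otherwise $T_{i'}>\tau_s+\Delta$. Together with (8), this is the hypothesis of the claim for BLOCK$(s,b)$ and the index $i'$. The induction hypothesis then covers the indices beyond $i'$. ∎

## 7. The FPAS.

One sweep yields a gain that exceeds its lateness, but the gain may occur early on the path. A second sweep tries to carry it to the end. This can go wrong only through a much larger gain, and such a gain can be carried by FALL.

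**Sweeping Algorithm.**

0. Record the empty walk at vertex 1.
1. Apply SWEEP. Let $\Pi(v)$ be the set of finite values $\theta(v,y)$ at this point.
2. Apply SWEEP again, keeping all recorded labels.
3. Apply FALL to $H(V,\Pi)$, where $V$ is the set of all vertices.
4. Output the table labels.

PROOF OF THEOREM 1. The number of operations is $O(nK^4L^4)=O(m\epsilon^{-4}\log^{12}(m/\epsilon))$.

Let $P=v_0,\ldots,v_k$ be a path from vertex 1 with $c(P)\le1$. We may assume that it is simple. Regard it as a trip with $C_0=T_0=0$, and let $\Delta$ be its gain in the first sweep. By Lemma 6, (1) and the definition of $\Delta$, there are $\pi_i\in\Pi(v_i)$ with
$$|\pi_i-T_i|\le\Delta,\qquad i=0,\ldots,k .$$

Let the gain be achieved at $v_{i_0}$. Then $v_{i_0},\ldots,v_k$ is a trip with the numbers $C_i+Z$ and $T_i-\Delta$. Let $\Delta'$ be its gain in the second sweep. Note that $6M/N\le1/(2M^3)$.

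If $\Delta'\le2M^3\Delta$, Lemma 6 shows that $(v_k,C_k+2Z,T_k)$ is attained.

Otherwise, by the definition of $\Delta'$ and (1), some $v_i$ has a table label of length at most $C_i+2Z+\delta$ and time at most $T_i-\Delta-\Delta'\le\pi_i-\Delta'$. Its start at $(v_i,\pi_i)$ has level $g\ge\Delta'/M^3>2\Delta$. The arcs through $(v_i,\pi_i),\ldots,(v_k,\pi_k)$ have thresholds at most $2\Delta$. By Lemma 3, the triple $(v_k,\,C_k+2Z+(2L+1)\delta,\,\pi_k-g)$ is attained, and $\pi_k-g\le T_k$.

In both cases (1) gives a table label at $v_k$ of time at most $t(P)$ and length at most $c(P)+3Z\le c(P)+\epsilon$. ∎

PROOF OF THEOREM 2. We use the bounds of Lorenz and Raz (2001). Let $c^*$ be the least edge length such that the edges of length at most $c^*$ contain a $1$–$n$ $T$-path. Binary search finds $c^*$, or shows that the problem is infeasible, with $O(\log m)$ computations of a quickest path. If $c^*=0$, the path found is optimal.

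Otherwise $c^*\le OPT\le nc^*$. Apply Theorem 1 with $\epsilon/2$ in place of $\epsilon$, for $C=c^*,2c^*,4c^*,\ldots$, until $C\ge nc^*$. One of these values satisfies $OPT\le C<2\,OPT$. For it, the list of vertex $n$ contains a walk of time at most $T$ and length at most $(1+\epsilon)OPT$. Take the shortest walk of time at most $T$ found at vertex $n$, and delete its cycles. ∎

The time of a label is always a sum of polynomially many edge times. A penalty is a candidate or a gap, multiplied by polynomially many factors of polynomial size. For rational data, all numbers therefore have size polynomial in the input size and $1/\epsilon$, so the scheme is strongly polynomial in the usual sense.

## 8. Concluding remarks.

The statement of Theorem 1 allows the two criteria to be exchanged. Given $T>0$, a single run then finds, for every vertex $v$ reachable by a $T$-path, a walk of time at most $(1+\epsilon)T$ that is no longer than the shortest $1$–$v$ $T$-path. This is the guarantee of Goel et al. (2001), obtained in $O(m\epsilon^{-4}\log^{12}(m/\epsilon))$ operations for arbitrary nonnegative real data. With unit times, it gives walks of at most $(1+\epsilon)T$ edges that are no longer than the best paths of at most $T$ edges.

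Since the times are treated exactly, they may be changed by vertex potentials. Theorems 1 and 2 therefore also hold for acyclic graphs with times of either sign. One computes the quickest times $d_v$ from vertex 1, replaces $t_{uv}$ by $t_{uv}+d_u-d_v\ge0$, and replaces $T$ by $T-d_n$.

Theorem 2 concerns a single destination. To meet $T$ exactly at all destinations, with a relative error in each length, our method needs one run for each relevant power of two $C$. We have also not tried to reduce the exponents. The $O(mn/\epsilon)$ type bounds remain better when $\epsilon$ is below roughly $n^{-1/3}$, and we do not know whether a strongly polynomial scheme can have complexity $m/\epsilon$ up to logarithmic factors.

## References

Ashvinkumar, V. (2026). A Deterministic Near-Linear Time Approximation Algorithm for Restricted Shortest Paths in Directed Graphs. arXiv:2610.18337.

Ashvinkumar, V., Bernstein, A. and Karczmarz, A. (2025). Faster Approximation Algorithms for Restricted Shortest Paths in Directed Graphs. *Proc. ACM-SIAM Sympos. Discrete Algorithms*, 5263–5277.

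Bernstein, A. (2012). Near Linear Time $(1+\epsilon)$-Approximation for Restricted Shortest Paths in Undirected Graphs. *Proc. ACM-SIAM Sympos. Discrete Algorithms*, 189–201.

Chechik, S. and Zhang, T. (2021). Incremental Single Source Shortest Paths in Sparse Digraphs. *Proc. ACM-SIAM Sympos. Discrete Algorithms*.

El-Yaniv, R., Fiat, A., Karp, R. M. and Turpin, G. (2001). Optimal Search and One-Way Trading Online Algorithms. *Algorithmica* **30** 101–139.

Ergun, F., Sinha, R. and Zhang, L. (2002). An Improved FPTAS for Restricted Shortest Path. *Inform. Process. Lett.* **83** 287–291.

Goel, A., Ramakrishnan, K. G., Kataria, D. and Logothetis, D. (2001). Efficient Computation of Delay-Sensitive Routes from One Source to All Destinations. *Proc. IEEE INFOCOM*.

Górkiewicz, A. and Karczmarz, A. (2025). On Incremental Approximate Shortest Paths in Directed Graphs. arXiv:2502.10348.

Hassin, R. (1992). Approximation Schemes for the Restricted Shortest Path Problem. *Math. Oper. Res.* **17** 36–42.

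Holzmüller, D. (2017). Improved Approximation Schemes for the Restricted Shortest Path Problem. arXiv:1711.00284.

Kyng, R., Meierhans, S. and Probst Gutenberg, M. (2022). Incremental SSSP for Sparse Digraphs Beyond the Hopset Barrier. *Proc. ACM-SIAM Sympos. Discrete Algorithms*.

Lorenz, D. H. and Raz, D. (2001). A Simple Efficient Approximation Scheme for the Restricted Shortest Path Problem. *Oper. Res. Lett.* **28** 213–219.

McCauley, S., Moseley, B., Niaparast, A., Niaparast, H. and Singh, S. (2025). Incremental Approximate Single-Source Shortest Paths with Predictions. arXiv:2502.08125.

Warburton, A. (1987). Approximation of Pareto Optima in Multiple-Objective, Shortest Path Problems. *Oper. Res.* **35** 70–79.

Xue, G., Zhang, W., Tang, J. and Thulasiraman, K. (2008). Polynomial Time Approximation Algorithms for Multi-Constrained QoS Routing. *IEEE/ACM Trans. Networking* **16** 656–669.
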